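\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Risk}{\mathcal{E}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Hel}{\mathrm{Hel}}

\title{Misspecified VC Classes: Minimax Rates under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Massart's bounded noise condition with margin $h$, a class of VC dimension $d$ can be learned with excess risk $\frac{d}{nh}$, up to a logarithmic factor, provided that it contains the Bayes classifier. We study what happens without this proviso. For every VC class with at least three elements, every $h\in(0,1]$ and every sample size $n\ge d$, we determine the minimax expected excess risk up to logarithmic factors. The answer is an explicit function of the packing numbers of the class on sets of \emph{distinct} points. It is not determined by the VC dimension and the diameter, and it can grow by a polynomial factor when a small amount of noise is added to deterministic labels. For classes of infinite diameter we also find the asymptotic rate up to absolute constants and settle a question of Ben-David, Hanneke, Mansouri and Shaeiri.
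\end{abstract}

\section{Introduction}
Much of the theory of fast rates in classification rests on two assumptions: the labels are not too noisy, and the class contains the Bayes classifier. Massart and N\'ed\'elec \cite{MN} showed that under bounded noise the two together give excess risk of order $\frac{d}{nh}$, up to a logarithm. Zhivotovskiy and Hanneke \cite{ZH} asked for the right complexity measure of an \emph{individual} class, and proposed a fixed point of the local empirical entropy. They left the misspecified case as an open problem.

In that case the structure of the class affects much more than a logarithm. Ben-David and Urner \cite{BU} showed that even with deterministic labels fast rates require a finite combinatorial diameter. Bousquet and Zhivotovskiy \cite{BZ} proved that a finite diameter also suffices under bounded noise. Recently Ben-David, Hanneke, Mansouri and Shaeiri \cite{BHMS} found, for deterministic labels and up to logarithms, the worst rate among classes with a given VC dimension and diameter. For an individual class, these upper and lower bounds remain polynomially far apart.

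The aim of this paper is to close this gap for all classes and all noise levels. Let $H=H(N,D)$ be the logarithm of the largest number of classifiers that pairwise disagree on at least $D$ out of some $N$ distinct points, and put $\widetilde D=D\max\{1-h,D/N\}$. We prove that, up to logarithmic factors, the minimax excess risk equals
\[
\frac1n\,\sup_{N,D}\ \min\left\{\frac Hh+\frac{H^{3/4}\widetilde D^{1/4}}{h}+\frac{H^{2/3}\widetilde D^{1/3}}{h^{2/3}},\ \sqrt{\frac{nHD}{N}}\right\}.
\]
The term $H/h$ corresponds to the well-specified problem, and the next two terms are the price of misspecification. Repeated points are allowed in the entropies of \cite{ZH}. Here they must be forbidden, because a learner can beat the class at a point that it sees repeatedly. The paper is organized as follows:
\beg{itemize}
\item Section 2 contains the notation and previous results.
\item Section 3 collects tools for offset processes.
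\item In Section 4 we analyze a star-type estimator with memory. It does not use $h$, and it is optimal up to logarithms when $h$ is bounded away from $1$.
\item Section 5 contains the main theorem and a second learner for $h$ close to $1$.
\item Section 6 is devoted to the minimax lower bound.
\item In Section 7 we compute the rates of specific classes, and Section 8 discusses open problems.
\end{itemize}
Proofs of three technical lemmas are given in the appendix.

\section{Notation and Previous Results}
Let $\F$ be a class of functions $\X\to\{-1,1\}$ with VC dimension $d$. We assume that $|\F|\ge3$ and $n\ge d$, and that singletons and all events below are measurable. For a distribution $P$ of $(X,Y)$ put $\eta(x)=\E[Y|X=x]$. A learner observes $n$ independent examples and outputs a function $\hat\varphi:\X\to[-1,1]$. Its risk is $R(\hat\varphi)=\frac12(1-\E_{X,Y}Y\hat\varphi(X))$, the probability of error when $1$ is predicted with probability $(1+\hat\varphi)/2$.

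We write $\log x=\ln(x\vee e)$ and $L=\log n$. The letters $c,C$ denote positive absolute constants, which may change from line to line. The notation $a\lesssim b$ means $a\le Cb$, the notation $a\simeq b$ means $a\lesssim b\lesssim a$, and $a\preceq b$ means $a\le CL^Cb$. Our statements are trivial for bounded $n$, so we assume that $n$ exceeds an absolute constant.

\begin{definition}
Let $\mathcal Q(h)$ be the set of all $P$ with $|\eta(X)|\ge h$ almost surely. Nothing is assumed about $\operatorname{sign}\eta$. The minimax excess risk is
\[
\Risk=\Risk(\F,h)=\inf_{\hat\varphi}\sup_{P\in\mathcal Q(h)}\Bigl(\E R(\hat\varphi)-\inf_{f\in\F}R(f)\Bigr).
\]
\end{definition}

The case $h=1$ is that of deterministic labels. Since $\mathcal Q(h)$ contains all realizable distributions, the classic lower bound \cite{EHKV} gives
\begin{equation}\label{classic}
n\Risk\gtrsim d.
\end{equation}
We use Sauer's bound $(r+1)^d$ on the number of projections of $\F$ on $r$ points. We also use Haussler's bound \cite{H95}: if $M$ classifiers in $\F$ pairwise disagree with probability at least $\varepsilon$ under some probability measure, then $\ln M\lesssim d\log(1/\varepsilon)$.

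For $S\subseteq\X$ let $\rho_S(f,g)$ be the number of points of $S$ at which $f\ne g$. The \emph{diameter} of $\F$ is $\mathrm{diam}=\sup_{f,g}\rho_\X(f,g)$. Up to logarithms, the upper bound of \cite{BZ} is $(d+\mathrm{diam})/(nh)$. For $h=1$ and constant confidence, \cite{BHMS} improve this to $d^{2/3}\mathrm{diam}^{1/3}/n$ and show that some classes attain it. Their lower bound for a general class is $(d+\mathrm{diam}^{1/3})/n$.

For infinite diameter two further parameters have been used. Sets $A_1,\dots,A_k$ are \emph{set-shattered} if for every $\sigma\in\{-1,1\}^k$ some $f\in\F$ equals $\sigma_i$ on all of $A_i$ for each $i$. Let $d_{\rm set}$ be the largest $k$ for which this is possible with $\min_i|A_i|$ arbitrarily large \cite{BU,BHMS}. Let $d_{\rm pert}$ be the smallest VC dimension that can be reached by changing each classifier at a uniformly bounded number of points \cite{BHMS}. Up to logarithms, the asymptotic rate for $h=1$ is known to lie between $\sqrt{d_{\rm set}/n}$ and $\sqrt{d_{\rm pert}/n}$. It is asked in \cite{BHMS} whether the two parameters can differ.

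\section{Preliminaries from Empirical Processes}
A \emph{Poisson sample of mean size} $m$ is a Poisson process with intensity $mP$. From $n$ examples a learner can simulate two independent such samples with $m\le n/4$, except on an event of probability $e^{-cn}$. By \eqref{classic} this event is negligible. Given $m$, we write $\nu=mP_X$ and $q(x)=\nu(\{x\})$.

For a measure $\nu$ of total mass at most $n$ and a set $A$, let $K_A(u)$ be the logarithm of the largest number of classifiers in $\F$ with $\nu(A\cap\{f\neq g\})\ge u$ for all pairs. By Haussler's bound $K_A(u)\lesssim d\log(\nu(A)/u)$, and $K_A(u)=0$ for $u>\nu(A)$. Let $\mathcal U=\{2^jdL: j\ge0\}$.

We call a random linear functional $W$ \emph{$\nu$-regular} if for all functions $|\varphi|\le1$ and all $|\lambda|\le1$,
\[
\E e^{\lambda W(\varphi)}\le e^{C\lambda^2\nu(\varphi\ne0)},\qquad |W(\varphi)|\le\hat\nu(\varphi\ne0)+2\nu(\varphi\ne0),
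\]
where $\hat\nu$ is the counting measure of a Poisson process with intensity $\nu$. A centered sum of $Y\varphi(X)$ over a Poisson sample is regular. So is a Rademacher sum over a finite set, with $\nu$ the counting measure. The next lemma is a chaining bound for offset processes, in the spirit of \cite{LRS,ZH}. Its proof is in the appendix.

\begin{lemma}[Chaining]\label{chain}
Let $W$ be $\nu$-regular and $\alpha\in[0,1]$. Let $\varphi_{f,g}$ denote either $\frac12(f-g)\Ind_A$ or $\frac12|f-g|\Ind_A$. Then
\[
\E\sup_{f,g\in\F}\bigl(|W(\varphi_{f,g})|-\alpha\nu(\varphi_{f,g}\ne0)\bigr)\lesssim dL+\sum_{u\in\mathcal U:\ K_A(u)>\alpha^2u}\sqrt{uK_A(u)}.
\]
\end{lemma}

The offsets will come from memorization. Given a Poisson sample, let the \emph{vote} $v(x)$ be the sign of the sum of the labels observed at $x$, with $v(x)=0$ if this sum is zero or empty. Put
\[
G(x)=\eta(x)\E v(x),\qquad \gamma(q)=\min\{h,\ h^2\sqrt q,\ h^2q\}.
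\]

\begin{lemma}[Votes]\label{votes}
If $P\in\mathcal Q(h)$, then $G(x)\gtrsim\gamma(q(x))$. Moreover, the functional $\varphi\mapsto\int(\eta v-G)\varphi\,d\nu$ is $\nu$-regular.
\end{lemma}
\begin{proof}
Fix $x$ and assume that $\eta=\eta(x)>0$. Given $2j+1$ or $2j+2$ labels at $x$, the mean of $v(x)$ is
\[
(2j+1)\tbinom{2j}{j}4^{-j}\int_0^\eta(1-t^2)^jdt\gtrsim1\wedge\eta\sqrt{j+1}.
\]
There are at least $1\vee q/2$ labels with probability at least $c(1\wedge q)$. This proves the first claim.

Only atoms contribute to the functional, and they do so independently. The variable $\xi=q\eta(1-v(x))$ lies in $[0,2q\eta]$. By the Chernoff bound it is nonzero with probability at most $e^{-q\eta^2/2}$. Hence $\Pr(\xi>s)\le e^{-s^2/(8q)}$ for all $s>0$, and therefore $\E e^{\lambda(\xi-\E\xi)}\le e^{C\lambda^2q}$. The second condition of regularity is immediate.
\end{proof}

\section{Bounds in Terms of Packings of Distinct Points}
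\begin{definition}
For an integer $N\ge1$ and a real $D>0$, let $H(N,D)$ be the largest value of $\ln M$ for which there are a set $S\subseteq\X$ with $|S|\le N$ and $f_1,\dots,f_M\in\F$ with $\rho_S(f_i,f_j)\ge D$ for all $i\ne j$. Put
\[
\psi_h(H,D)=\max\left\{\frac Hh,\ \frac{H^{3/4}D^{1/4}}h,\ \frac{H^{2/3}D^{1/3}}{h^{2/3}}\right\}.
\]
With $H=H(N,D)$ and $\widetilde D=D\max\{1-h,D/N\}$, define
\[
\Gamma=\Gamma_n(\F,h)=\sup_{0<D\le N}\min\left\{\psi_h(H,\widetilde D),\ \sqrt{nHD/N}\right\}.
\]
Let $\Gamma^\circ$ be the same quantity with $D$ in place of $\widetilde D$.
\end{definition}

Clearly $\Gamma\le\Gamma^\circ$, and $\Gamma^\circ\le(1-h)^{-1/3}\Gamma$ for $h<1$. The Gilbert--Varshamov bound on a shattered set gives $H(d,d/4)\ge d/8$, so $\Gamma\gtrsim d$.

Our first estimator is a version of Audibert's star algorithm \cite{Aud,LRS}. Where its two classifiers disagree it uses the vote, an idea that we take from \cite{BZ}. Take two independent Poisson samples of mean size $m=n/4$, and compute $v$ from the first. Let $\hat V(\varphi)$ be the sum of $Y\varphi(X)$ over the second, and put $\hat B(f,g)=\hat V(v\Ind[f\ne g])$. Define
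\[
\hat f\in\arg\max_{f\in\F}\hat V(f),\qquad \hat g\in\arg\max_{g\in\F}\bigl(\hat V(g)+\hat B(\hat f,g)\bigr),\qquad
\hat\varphi=\frac{\hat f+\hat g}2+v\Ind[\hat f\ne\hat g].
\]

\begin{proposition}\label{star}
For every $h\in(0,1]$ and $P\in\mathcal Q(h)$,
\[
\E\Bigl(R(\hat\varphi)-\inf_{f\in\F}R(f)\Bigr)_+\lesssim\frac{\Gamma^\circ\log^2n}{n}.
\]
\end{proposition}
\begin{proof}
Put $V(\varphi)=\int\eta\varphi\,d\nu$, $B(f,g)=V(v\Ind[f\ne g])$ and $\bar B(f,g)=\int_{f\ne g}G\,d\nu$. Note that $\bar B$ is a pseudometric. Let
\[
Z=\sup_{f,g\in\F}\Bigl(|(\hat V-V)(f-g)|+|\hat B-B|(f,g)+|B-\bar B|(f,g)-\tfrac14\bar B(f,g)\Bigr)\ge0.
\]
For any $f\in\F$, the definitions of $\hat f$ and $\hat g$ give
\begin{align*}
2V(f-\hat\varphi)&=V(f-\hat f)+V(f-\hat g)-2B(\hat f,\hat g)\\
&\le(V-\hat V)(f-\hat f)+(V-\hat V)(f-\hat g)+\hat B(\hat f,\hat g)-\hat B(\hat f,f)-2B(\hat f,\hat g)\\
&\le6Z-\tfrac12\bar B(f,\hat f)-\tfrac14\bar B(\hat f,\hat g)+\tfrac14\bar B(f,\hat g)\le6Z.
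\end{align*}
Thus the excess risk is at most $6Z/n$. The three processes in $Z$ are regular: for the second one condition on $v$, and for the third use Lemma \ref{votes}. Suppose that $\X$ is partitioned into sets $A$ with $q(x)\ge q_A$ on $A$. Then Lemmas \ref{chain} and \ref{votes} give
\begin{equation}\label{layers}
\E Z\lesssim\sum_A\Bigl(dL+\sum_{u\in\mathcal U:\ K_A(u)>c\gamma(q_A)^2u}\sqrt{uK_A(u)}\Bigr).
\end{equation}
We use the $O(L)$ \emph{layers} $\{x:q\le q(x)<2q\}$, where $q=2^j/n$ and $j\ge0$, together with the \emph{lightest layer} $\{x:q(x)<1/n\}$. It suffices to show that $\sqrt{uK}\lesssim\Gamma^\circ$ for each term of \eqref{layers}, where $K=K_A(u)$.

The layer with parameter $q$ has $N\le n/q$ points. With $D=u/(2q)$ we have $K\le H(N,D)$ and
\[
\sqrt{uK}=\sqrt{2qDK}\le\sqrt{2nKD/N}.
\]
Since $\gamma(q)^2u\lesssim K$, one of the numbers $h^2q$, $h^4q^2$, $h^4q^3$ is at most $CK/D$. In each case, solving for $q$ gives $\sqrt{qDK}\lesssim\psi_h(K,D)$.

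For the lightest layer, let $S$ be the set of distinct points of a Poisson process on this layer with intensity $n\nu$. Then $|S|\le n^2$ with probability at least $3/4$. A subset of the layer with $\nu$-measure at least $u$ contains fewer than $nu/4$ points of $S$ with probability at most $e^{-nu/16}$. Since $K\lesssim dL\le u$, a union bound over pairs gives $K\le H(N,D)$ with $N=n^2$ and $D=nu/4$. For these values both $K^{2/3}D^{1/3}$ and $\sqrt{nKD/N}$ are at least $c\sqrt{uK}$.
\end{proof}

\section{The Main Result}
\begin{theorem}\label{main}
There are absolute constants $c,C>0$ such that for every class $\F$ with $|\F|\ge3$ and VC dimension $d$, every $h\in(0,1]$ and every $n\ge d$,
\[
\frac{c}{\log n}\cdot\frac{\Gamma_n(\F,h)}{n}\ \le\ \Risk(\F,h)\ \le\ C(\log n)^C\cdot\frac{\Gamma_n(\F,h)}{n}.
\]
\end{theorem}

In particular, for deterministic labels the minimax excess risk is, up to logarithms,
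\[
\frac1n\sup_{D\le N}\min\left\{\frac{(HD)^{2/3}}{N^{1/3}},\ \sqrt{\frac{nHD}N}\right\}.
\]
The factor $\max\{1-h,D/N\}$ has the following meaning. With deterministic labels, memorization is safe, and it gains at all $N$ points that support a hard problem. With noise, it can be made to gain only at about $D$ of them.

For $h\le79/80$ the upper bound follows from Proposition \ref{star}. In the rest of this section $h>79/80$, and we put
\[
\zeta=\max\{(1-h)/2,\ 1/n\}\le1/160.
\]
As in the one-inclusion approach \cite{HLW}, we pass to a leave-one-out problem. The new difficulty is that the gain from memorization depends on the masses of the points, which the learner cannot estimate.

Fix a nonempty $\mathcal V\subseteq\{-1,1\}^r$ and an integer $k_0\ge2$, and consider the following game. Nature chooses $f\in\mathcal V$ and parameters $q_i\in[0,1]$ and $\eta_i\in[-1,1]$ with $|\eta_i|\ge1-2\zeta$. Independently over $i\le r$, coordinate $i$ receives $k_i$ independent labels with mean $\eta_i$. Here $k_i$ is a Poisson variable with mean $q_i$, conditioned to be positive, and $k_i=1$ if $q_i=0$. The \emph{outcome} $z_i$ records the numbers of labels of each sign, and all outcomes with $k_i>k_0$ are identified.

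A \emph{strategy} predicts each label $y$ at coordinate $i$ by some $\hat y\in[-1,1]$. It may use the outcomes $z_j$, $j\neq i$, and the numbers of \emph{other} labels of each sign at $i$. The regret $\ell_i$ is the sum of $y(f_i-\hat y)/2$ over the labels at $i$ if $k_i\le k_0$, and is $0$ otherwise. For $T\subseteq\{1,\dots,r\}$, offsets $\alpha_i\ge0$ and Rademacher variables $\varepsilon_i$, define
\[
\Phi(T,\alpha)=\max_{b\in\{-1,1\}^r}\E_\varepsilon\max_{g\in\mathcal V}\sum_{i\in T}(\varepsilon_i-\alpha_i)\Ind[g_i\ne b_i].
\]

\begin{lemma}[Leave-one-out]\label{game}
Let $c_0=10^{-6}$. There is a strategy such that for every choice of Nature,
\[
\E\sum_{i}\ell_i\lesssim k_0\ln|\mathcal V|+\Omega(q),\qquad
\Omega(q)=\max_T\Bigl(\Phi(T,0)-c_0\sum_{i\in T}q_i\Bigr)+\max_T\Phi(T,c_0q/\zeta).
\]
\end{lemma}
\begin{proof}
The strategies form a compact convex set, and the expected regret is affine in the strategy. By the minimax theorem it suffices to prove the bound on average over a known, finitely supported prior on Nature's choices. Let $\ell_i^*$ be the smallest expected regret at coordinate $i$ under this prior. These minima are attained simultaneously. We claim that for every set $J$ of coordinates,
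\begin{equation}\label{freeze}
\sum_{i\notin J}\ell_i^*\le Ck_0\sum_{i\notin J}I(f;z_i|z_J)+80\,\E\Omega(q),
\end{equation}
where $I$ denotes mutual information. To deduce the lemma, average \eqref{freeze} over all $J$ of size $j$, divide by $r-j$, and sum over $0\le j<r/2$. By the chain rule along a random ordering, the information terms add up to at most $Ck_0\ln|\mathcal V|$. Since $\Omega\ge0$, the lemma follows.

To prove \eqref{freeze}, we condition on $z_J$ and exhibit predictions for $i\notin J$. Let $b_i$ be the more likely value of $f_i$, and let $p_i=\Pr(f_i\ne b_i)\le\frac12$. Let $Q_i$ and $Q_i'$ be the laws of $z_i$ given $f_i=b_i$ and given $f_i\ne b_i$, with $Q_i'=Q_i$ if $p_i=0$. Let $I_i$ be the mutual information of $f_i$ and $z_i$ under the conditional law, so that $\E I_i\le I(f;z_i|z_J)$.

Write $\Hel^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. From $\KL\ge\Hel^2$ we get $p_i\Hel^2(Q_i,Q_i')\le2I_i$. For any function $0\le\varphi\le k_0$ we have $|\sqrt{Q_i\varphi}-\sqrt{Q'_i\varphi}|\le\sqrt{k_0}\,\Hel(Q_i,Q'_i)$, and therefore
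\begin{equation}\label{hel}
\tfrac12p_iQ_i\varphi-2k_0I_i\le p_iQ_i'\varphi\le2p_iQ_i\varphi+4k_0I_i.
\end{equation}

\emph{Repeated labels.} Call a label repeated if $2\le k_i\le k_0$. Under $Q_i$, let $a_i$ be the expected number of repeated labels, and let $e_i$ be the expected number of those that differ from $b_i$.
\begin{enumerate}
\item If $e_i\ge16\zeta a_i$, predict a repeated label by the mean of the other labels at $i$. This makes at most $2\zeta$ expected mistakes per label, while $f$ makes at least $e_i/2$ in total. By \eqref{hel} the expected regret is at most
\[
2\zeta\bigl(\tfrac32a_i+4k_0I_i\bigr)-e_i/2\le-e_i/4+k_0I_i.
\]
Put $\alpha_i=0$.
\item Otherwise $e_i\le a_i/10$. Predict $b_i$ and put $\alpha_i=e_i/(64\zeta)\le a_i/4$. By \eqref{hel} the expected regret is at most
\[
p_i\bigl(2e_i-\tfrac12(a_i-e_i)\bigr)+6k_0I_i\le-\alpha_ip_i+6k_0I_i.
\]
\end{enumerate}

\emph{Single labels.} Let $Y_i$ be the label at $i$ if $k_i=1$, and $Y_i=0$ otherwise. If $Q_i(Y_i=-b_i)\le\frac14Q_i(Y_i=b_i)$, predict $b_i$. By \eqref{hel} this costs at most $6k_0I_i$. Split the remaining coordinates into $T_1$ and $T_2$ according to the two cases above.

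For $T\in\{T_1,T_2\}$ and $i\in T$, let $\bar f_i$ and $\bar Y_i$ be the conditional means of $f_i$ and $Y_i$ given the $Y_j$ with $j\in T$, $j<i$. Predict $\bar f_i$. Then
\[
\tfrac12\E Y_i(f_i-\bar f_i)=\tfrac12\E(f_i-b_i)(Y_i-\bar Y_i)=\E\xi_i\Ind[f_i\ne b_i],
\]
where the $\xi_i=-b_i(Y_i-\bar Y_i)$ are martingale differences bounded by $2$. Inside a convex function we may replace them by $2\varepsilon_i$, one at a time starting from the last, without decreasing the expectation. So the expected regret on the single labels of $T$ is at most $\Psi_T(2,\dots,2)+\sum_{i\in T}\alpha_ip_i$, where
\[
\Psi_T(w)=\E_\varepsilon\max_{g\in\mathcal V}\sum_{i\in T}(w_i\varepsilon_i-\alpha_i)\Ind[g_i\ne b_i].
\]
The terms $\alpha_ip_i$ cancel against the gains on repeated labels. The total expected regret is thus at most
\begin{equation}\label{total}
12k_0\sum_{i\notin J}I_i+\Psi_{T_1}(2,\dots,2)-\frac14\sum_{i\in T_1}e_i+\Psi_{T_2}(2,\dots,2).
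\end{equation}

\emph{Returning to the masses.} Let $i\in T_1\cup T_2$, let $s_i=(1-b_i\eta_i)/2$, and let $\E'$ denote expectation given $f_i=b_i$. Given $q_i$, the events $k_i=1$ and $k_i=2$ have probabilities at least $\frac12$ and $q_i/4$. Hence $\E's_i\ge Q_i(Y_i=-b_i)\ge\frac1{10}$ and $\E's_iq_i\le2e_i$. Markov's inequality gives $\E's_i\Ind[q_i\le40e_i]\ge\frac1{20}$, so $\Pr(q_i\le40e_i)\ge\frac1{40}$.

Put $T'=\{i\in T:q_i\le40e_i\}$. The function $\Psi_T$ is convex and even in each variable, so it is nondecreasing in each $w_i\ge0$. By Jensen's inequality, and after dropping the offsets outside $T'$,
\[
\Psi_T(2,\dots,2)\le\E\Psi_T(80\cdot\Ind_{T'})\le80\,\E\Phi(T',\alpha/80).
\]
Since $e_i\ge q_i/40$ on $T'$, the last three terms of \eqref{total} add up to at most $80\,\E\Omega(q)$. Averaging over $z_J$ proves \eqref{freeze}.
\end{proof}

The quantity $\Omega$ involves all subsets of the sample. The next lemma shows that a packing on any such subset, however it was selected, comes from a proportionally thicker packing in the domain. Here $K_T$ refers to the counting measure on $T$. The proof is in the appendix.

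\begin{lemma}[Thickening]\label{thick}
Let $A\subseteq\X$ have at most $n^3$ points. Let the random set $S\subseteq A$ contain the points of $A$ independently, each with probability at most $p\in(0,1]$. With probability at least $1-n^{-3}$, for all nonempty $T\subseteq S$ with $|T|\le n$ and all $u\ge CdL^3$,
\[
K_T(u)\lesssim L\cdot H\bigl(\lceil|T|/p\rceil,\ cu/p\bigr).
\]
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem \ref{main} for $h>79/80$]
Take a Poisson sample of mean size $n/4$. Call a point \emph{heavy} if it appears at least $C_1L$ times, where $C_1$ is a large constant, and predict by the vote at heavy points. By Chernoff bounds, with probability at least $1-1/n$ all these votes equal the Bayes labels, and all points of mass at least $8C_1L/n$ are heavy. Condition on such a sample. The heavy points then contribute no positive excess risk, and we discard them.

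Take a second Poisson sample of mean size $m=n/(8C_1L)$, so that now $q(x)\le1$. To predict at $x$, let $\mathcal V$ be the projection of $\F$ on the distinct sample points together with $x$. Apply the strategy of Lemma \ref{game} with $k_0=\lceil C_1L\rceil$, averaged over the orderings of the points.

Fix $f\in\F$. By the Mecke formula, $m$ times the expected regret at a fresh example equals the expected sum of the leave-one-out regrets over the sample. Given the set of distinct sample points, their outcomes are distributed as in the game. Labels at points with $k_i>k_0$ contribute at most $m\Pr(\mathrm{Poisson}(1)\ge k_0)\le1$. By Sauer's bound $\E\ln|\mathcal V|\lesssim dL$. Hence
\[
n\Risk\preceq d+\E\Omega.
\]

The function $\Phi$ is subadditive over disjoint sets. So it suffices to bound both maxima in $\Omega$ for sets $T$ inside one of the $O(L)$ layers, defined as in the proof of Proposition \ref{star}. A layer with parameter $q$ has at most $n^2$ points, and we apply Lemma \ref{thick} with $p=2q\wedge1$.

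For the lightest layer put $q=1/n$. Its sample can be obtained by keeping each point of a Poisson process of intensity $n\nu$ with probability $1/n$. With probability at least $1-n^{-3}$, this process has at most $n^3$ points and all its multiplicities are at most $CL$. Conditionally on it, Lemma \ref{thick} applies with $p=CL/n$.

Thus $q\le p\preceq q$ in every layer. We may assume that all these events hold and that the sample has at most $n$ points. Indeed, $\Omega$ is at most twice the sample size, so the exceptions contribute $O(1)$ to $\E\Omega$.

Fix $T$ in a layer and a constant offset $\alpha$. Given $b$, let $g_0\in\mathcal V$ be closest to $b$ on $T$. Then $\rho_T(g,b)\ge\rho_T(g,g_0)/2$ and
\[
\Ind[g_i\ne b_i]-\Ind[g_{0,i}\ne b_i]=-b_i(g_i-g_{0,i})/2.
\]
We may therefore apply Lemma \ref{chain} with offset $(\alpha\wedge1)/2$. Since $K_T(u)\lesssim dL$, it shows that either $\Phi(T,\alpha)\preceq d$, or there is $u\ge CdL^3$ with
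\[
\Phi(T,\alpha)\preceq\sqrt{uK_T(u)},\qquad \alpha^2u\lesssim K_T(u).
\]
In the second case put $N=\lceil|T|/p\rceil$, $D=cu/p$ and $H=H(N,D)$. Lemma \ref{thick} gives
\begin{equation}\label{three}
\Phi(T,\alpha)\preceq\sqrt{qDH},\qquad\alpha^2qD\preceq H,\qquad qN\le2|T|\le2n.
\end{equation}
In particular, $\Phi(T,\alpha)\preceq\sqrt{nHD/N}$.

For the first maximum in $\Omega$ we have $\sum_{i\in T}q_i\ge q|T|-1\ge q^2N/2-1$. Maximizing over $q$, we obtain
\[
CL^C\sqrt{qDH}-c_0q^2N/2\preceq(HD)^{2/3}N^{-1/3}\le\psi_h(H,\widetilde D).
\]
In the lightest layer, the second maximum is at most the first plus $1$. In the other layers we may take $\alpha=c_0q/\zeta$. Then \eqref{three} gives $q^3\preceq\zeta^2H/D$, and so
\[
\sqrt{qDH}\preceq H^{2/3}(\zeta D)^{1/3}\le\psi_h(H,\widetilde D).
\]
In the last step we used $D/N\ge1/n$. Altogether $\E\Omega\preceq\Gamma$.
\end{proof}

\section{Minimax Lower Bound}
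We use Birg\'e's lemma \cite[Corollary 2.18]{Massart}: for distributions $P_1,\dots,P_M$, $M\ge2$, and disjoint events $A_j$,
\[
\min_jP_j(A_j)\le0.71\vee\frac{\max_j\KL(P_j\|P_1)}{\ln M}.
\]
As in \cite{BU,BHMS}, the Bayes labels are chosen at random, with a small bias towards one classifier. We also randomize the \emph{masses} of the points. They are correlated with the labels so that an observed label of one of the two signs carries no information about the point where it occurs.

Let $\Pi_+$ and $\Pi_-$ be finitely supported distributions of a pair of intensities $(\lambda^+,\lambda^-)$, and put $\theta=\lambda^+-\lambda^-$. Call them \emph{$t$-admissible} if under both of them $|\theta|\ge h(\lambda^++\lambda^-)$ always, and $\E(\lambda^++\lambda^-)\le4t$. Suppose that we observe two independent Poisson counts with these intensities. Let $Q_\pm$ be the law of the observation under $\Pi_\pm$, and let $\bar\theta_\pm$ be the posterior mean of $\theta$. For $b>0$ put $e_\pm=\E(b\mp\bar\theta_\pm)_+$.

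\begin{lemma}\label{birge}
Let $|S|\le N$ and $x_0\notin S$. Let $f_1,\dots,f_M\in\F$, $M\ge2$, agree at $x_0$ and satisfy $D\le\rho_S(f_i,f_j)\le4D$ for $i\ne j$. If $\Pi_\pm$ are $t$-admissible with $t\le n/N$, and $8D\,\KL(Q_-\|Q_+)\le\ln M$, then
\[
n\Risk\gtrsim0.14\,bD-Ne_+-4De_-.
\]
\end{lemma}
\begin{proof}
Under hypothesis $j$, draw intensities independently at each $x\in S$: from $\Pi_+$ if $f_j(x)=f_1(x)$, and from $\Pi_-$ otherwise. Give intensity $\lambda_x^\pm$ to the example $(x,\pm f_1(x))$, and intensity $2n$ to $(x_0,f_1(x_0))$. The total intensity $\Lambda$ satisfies $\Lambda\ge2n$ and $\E\Lambda\le6n$. The normalized intensities form a distribution in $\mathcal Q(h)$.

A Poisson process with these intensities has at least $n$ points, except with probability $e^{-cn}$. Run any learner on $n$ of them, chosen at random. Let $\epsilon$ be its worst-case expected excess risk. Comparing the learner with $f_j$ and using \eqref{classic}, we get
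\[
\frac12\E\sum_{x\in S}\theta_xf_1(x)\bigl(f_j(x)-\hat\varphi(x)\bigr)\le(\epsilon+e^{-cn})\E\Lambda\lesssim n\epsilon.
\]
By independence we may replace $\theta_x$ by its posterior mean given the counts at $x$. So the left side is at least
\[
\frac b2\E\sum_{x\in S}|f_j(x)-\hat\varphi(x)|-Ne_+-4De_-.
\]
The events $A_j=\{\sum_{x\in S}|f_j(x)-\hat\varphi(x)|<D\}$ are disjoint. The divergence of hypothesis $j$ from hypothesis $1$ is at most $4D\,\KL(Q_-\|Q_+)\le\frac12\ln M$. By Birg\'e's lemma, some $A_j$ fails with probability at least $0.29$ under hypothesis $j$.
\end{proof}

The required distributions are constructed in the appendix.

\begin{lemma}\label{priors}
Let $t>0$, $0<\beta\le\frac12$ and $D\le N\le2nD$. Suppose that one of the following holds, where $C_2$ is a sufficiently large constant:
\begin{itemize}
\item[(a)] $\beta\ge h$;
\item[(b)] $h<1$ and $\beta\ge C_2h^2t/(1-h)$;
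\item[(c)] $h\le\frac12$ and $\beta\ge C_2h^2\sqrt{tL}$;
\item[(d)] $\beta\ge C_2tN/D$.
\end{itemize}
Then there are $t$-admissible $\Pi_\pm$ and $b\ge\beta t/4$ such that $\KL(Q_-\|Q_+)\le8\beta^2t$ and $Ne_++4De_-\le bD/10$.
\end{lemma}

\begin{proof}[Proof of the lower bound in Theorem \ref{main}]
Fix $N$ and $D_0$ with $H=H(N,D_0)>0$, attained on a set $S$. We show that the corresponding term of $\Gamma$ is at most $CLn\Risk$. If $N/D_0>n$, Haussler's bound gives $\sqrt{nHD_0/N}\lesssim\sqrt{dL}$, and \eqref{classic} suffices. So let $N/D_0\le n$. Then $H\lesssim dL$.

We first localize the packing, as in \cite{YB}. Starting from the given family, repeatedly pass to a maximal subfamily with twice the separation. After $O(L)$ steps one element remains, so at some step the size drops by a factor of at least $e^{cH/L}$. By pigeonholing, for some $D\ge D_0$ there are $M\ge2$ classifiers with $\ln M\gtrsim H/L$ whose distances on $S$ all lie in $[D,4D]$.

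Next we find $x_0$. If $M\ge3$, take any point and keep the larger of the two groups of classifiers that agree at it. This at most halves $\ln M$. If $M=2$ and $f_2\ne-f_1$, take a point at which they agree. If $f_2=-f_1$, any third classifier agrees somewhere with each of them and is at distance at least $D/2$ from one of them, and we use this pair and its distance. Finally, delete $x_0$ from $S$. In every case we obtain a family as in Lemma \ref{birge}, with $D\ge D_0/2$ and $\ln M\ge H':=cH/L$. Note that $H'\lesssim d$.

For $t\le n/N$ put $\beta=\sqrt{H'/(64Dt)}$. If one of (a)--(d) holds, then
\begin{equation}\label{lb}
n\Risk\gtrsim\sqrt{H'Dt}.
\end{equation}
For $\beta\le\frac12$ this follows from the last two lemmas. For $\beta>\frac12$ the right side is at most $H'$, and \eqref{classic} applies. Each of (a)--(d) is an upper bound on $t$. At these upper bounds, $\sqrt{H'Dt}$ equals, up to constants,
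\[
\frac{H'}h,\qquad\frac{H'^{2/3}((1-h)D)^{1/3}}{h^{2/3}},\qquad\frac{H'^{3/4}D^{1/4}}{hL^{1/4}},\qquad H'^{2/3}\Bigl(\frac{D^2}N\Bigr)^{1/3},
\]
respectively. At $t=n/N$ it equals $\sqrt{nH'D/N}$. For $h\le\frac12$, conditions (a), (b) and (c) give the three terms of $\psi_h$. For $h>\frac12$, conditions (a), (b) and (d) give the first and the last term, and the middle term is at most a constant times their maximum. Replacing $H'$ by $H$ and $D$ by $D_0$ costs at most a factor $CL$.
\end{proof}

\section{Rates for Specific Classes}
Our first example shows that the factor $\max\{1-h,D/N\}$ has a polynomial effect. We identify a set with the classifier that equals $1$ on it.

\begin{example}[Graphs of polynomials]\label{rs}
Let $p\in[d^3,2d^3]$ be a prime and $\X=\mathbb F_p^2$. Let $\F$ consist of the graphs of polynomials of degree less than $d$. Its VC dimension is $d$ and its diameter is $2p$. For $n=d^6$ and $h\ge\frac12$, up to powers of $\log d$,
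\[
n\Risk\approx d+(1-h)^{1/3}d^{5/3}.
\]
Indeed, two graphs share fewer than $d$ points, so $H(p^2,p)=d\ln p$. Together with \eqref{classic}, this gives the lower bound.

For the upper bound, note that $H\le d\ln p$, and that $H=0$ for $D>2p$. It remains to check that $H^{2/3}(D^2/N)^{1/3}\preceq d$. This is clear if $D^2<8dN$. Otherwise, all but one of the graphs in a packing have at least $D/2$ points in $S$. Let $M$ be their number and $\Sigma$ the sum of their sizes in $S$. The Cauchy--Schwarz inequality gives
\[
\Sigma^2/|S|\le\Sigma+M^2d\le\Sigma+\Sigma^2/(2|S|).
\]
Hence $M\le\Sigma\le2p^2$, and $H^{2/3}D^{1/3}\preceq d$.

For comparison, take the class of all unions of $d$ disjoint blocks of $d^2$ points each. It has the same VC dimension and a diameter of the same order. Here $H(d^3,d^3/4)\simeq d$, so $n\Risk\approx d^{5/3}$ for all $h\ge\frac12$, including $h=1$.
\end{example}

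For a fixed class of infinite diameter we have $d_{\rm set}\ge1$, and for large $n$ the logarithms can be removed.

\begin{proposition}\label{asym}
For every VC class of infinite diameter and every $h\in(0,1]$ there is $n_0(\F,h)$ such that
\[
\Risk(\F,h)\simeq\sqrt{d_{\rm set}/n}\qquad\text{for all }n\ge n_0.
\]
Moreover, for every $d$ there is a class with $d_{\rm set}=1$ and $d_{\rm pert}=d$.
\end{proposition}
\begin{proof}
Put $k=d_{\rm set}$. The lower bound is essentially that of \cite{BU}. In our terms, take $k$ set-shattered blocks of equal size, with total size $N$, and a Gilbert--Varshamov family with $D=N/4$. Choose $x_0$ as before and let $H'=ck$. Condition (d) holds at $t=n/N$ once $N$ is large, so \eqref{lb} gives $n\Risk\gtrsim\sqrt{kn}$.

For the upper bound apply \eqref{layers} with the set $A=\{x:q(x)<n^{-1/4}\}$ and its complement. Each term for the complement is at most $CdL/\gamma(n^{-1/4})$, so together they contribute $o(\sqrt n)$. Fix $\varepsilon>0$. The scales $u<\varepsilon n$ for $A$ contribute at most $C\sqrt{nd\varepsilon\log(1/\varepsilon)}$.

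For $u\ge\varepsilon n$, a $u$-separated family has at most $M=M(\varepsilon,d)$ elements, and they cut $A$ into at most $2^M$ cells. Discard the cells of $\nu$-measure less than $\varepsilon n2^{-M-1}$. The family remains $u/2$-separated, and each remaining cell has at least $\varepsilon n^{5/4}2^{-M-1}$ points. For large $n$, no $k+1$ such cells are set-shattered, so the family has VC dimension at most $k$ on their union. Haussler's bound gives $K_A(u)\lesssim k\log(n/u)$, and these scales contribute at most $C\sqrt{kn}$. It remains to take $\varepsilon$ small.

For the last claim, take the graphs of polynomials of degree less than $d$ over the algebraic closure of $\mathbb F_2$. At most one graph contains a given set of $d$ points, so $d_{\rm set}=1$. Suppose that each graph is changed at no more than $s$ points. In a subfield of size $p$, choose distinct $x_1,\dots,x_d$ and independent $y_i,y_i'$ uniformly at random. For $I\subseteq\{1,\dots,d\}$, let $g_I$ be the polynomial that takes the value $y_i$ at $x_i$ for $i\in I$, and $y_i'$ for $i\notin I$.

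Each $g_I$ is independent of $(x_1,\dots,x_d)$. So its graph is changed at $(x_i,y_i)$ with probability at most $s/p$. Take $p>d(2^ds+1)$. Then with positive probability no such change occurs and $y_i\ne y_i'$ for all $i$. On this event the changed class shatters the points $(x_i,y_i)$.
\end{proof}

The upper bound here controls the positive part of the excess risk, so it also holds at constant confidence, as in \cite{BHMS}. Thus their two parameters can be arbitrarily far apart, and $d_{\rm set}$ is the one that determines the rate.

\section{Discussion and Open Problems}
In the well-specified case the offset in the empirical process is the margin $h$. In the misspecified case the learner has to earn the offset by memorization, and at a point of mass $q/n$ it is $\gamma(q)$. This explains the three terms of $\psi_h$. They correspond to points whose Bayes labels can be learned one by one, points that are seen repeatedly but not often enough, and points that are rarely seen twice.

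The factor $1-h$ appears in the lower bounds of \cite{MN,ZH}, where it affects only a logarithm. Example \ref{rs} shows that under misspecification its effect is polynomial. Several questions remain.
\begin{enumerate}
\item Theorem \ref{main} is sharp only up to powers of $\log n$, which we did not optimize. It would be interesting to find a complexity measure that is exact up to absolute constants.
\item Our main result is in expectation. Since the excess risk can be negative, the upper bound for $h$ close to $1$ does not automatically give a bound in deviation. The dependence on the confidence level for an individual class is not addressed here.
\item The learner for $h$ close to $1$ is obtained from the minimax theorem and uses $h$. We do not know whether a single explicit estimator attains $\Gamma_n(\F,h)/n$, up to logarithms, for all $h$.
\end{enumerate}

\begin{thebibliography}{99}
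\bibitem{Aud} J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.
\bibitem{BHMS} S. Ben-David, S. Hanneke, F. Mansouri, A. Shaeiri. Near-optimal sample complexity of deterministic agnostic PAC learning. arXiv:2611.13210, 2026.
\bibitem{BU} S. Ben-David, R. Urner. The sample complexity of agnostic learning under deterministic labels. \emph{COLT}, 2014.
\bibitem{BBL} S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics}, 9, 2005.
\bibitem{BZ} O. Bousquet, N. Zhivotovskiy. Fast classification rates without standard margin assumptions. \emph{Information and Inference}, 10, 2021.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation}, 82, 1989.
\bibitem{H95} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{J. Combin. Theory Ser. A}, 69, 1995.
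\bibitem{HLW} D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115, 1994.
\bibitem{LRS} T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{Massart} P. Massart. \emph{Concentration Inequalities and Model Selection}. Springer, 2007.
\bibitem{MN} P. Massart, \'E. N\'ed\'elec. Risk bounds for statistical learning. \emph{Annals of Statistics}, 34, 2006.
\bibitem{YB} Y. Yang, A. Barron. Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics}, 27, 1999.
\bibitem{ZH} N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. arXiv:1606.00922, 2016.
\end{thebibliography}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma \ref{chain}]
Let $u^*$ be the smallest $u\in\mathcal U$ with $K_A(u)\le\alpha^2u$. For $u\in\mathcal U$, let $\pi_u$ map each classifier to a nearest element of a maximal $u$-separated family. Put $\varphi^u=\varphi_{\pi_uf,\pi_ug}$.

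The remainder $\varphi_{f,g}-\varphi^{dL}$ is supported on two sets of the form $A\cap\{f\ne f'\}$, each of $\nu$-measure at most $dL$. By the relative deviation inequality of Vapnik and Chervonenkis \cite[Theorem 5.1]{BBL}, the expected supremum of $\hat\nu$ over such sets is at most $CdL$. So the remainders contribute at most $CdL$.

For $u<u^*$ there are at most $e^{4K_A(u)}$ links $\varphi^u-\varphi^{2u}$. Each is bounded by $2$ and has support of measure at most $6u$. Since $\ln2\le K_A(u)\lesssim u$, the exponential moment bound shows that they contribute at most $C\sqrt{uK_A(u)}$.

At the top scale we have $\nu(\varphi_{f,g}\neq0)\ge\nu(\varphi^{u^*}\ne0)-2u^*$. If $K_A(u^*)=0$, then $\varphi^{u^*}=0$. Otherwise the exponential moment bound with $\lambda=c\alpha$ gives
\[
\E\max\bigl(|W(\varphi^{u^*})|-\alpha\nu(\varphi^{u^*}\ne0)\bigr)\lesssim K_A(u^*)/\alpha\le\alpha u^*.
\]
Finally, either $u^*=dL$, or $\alpha u^*\le2\sqrt{uK_A(u)}$ for $u=u^*/2$.
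\end{proof}

\begin{proof}[Proof of Lemma \ref{thick}]
For $s\ge1$, consider the sets
\[
B=\Bigl\{x\in A:\sum_{j\le s}\Ind[f_j(x)\ne g_j(x)]\ge l\Bigr\},\qquad f_j,g_j\in\F,\quad 1\le l\le s.
\]
By Sauer's bound there are at most $e^{CsdL}$ of them. Also $\E e^{|B\cap S|}\le e^{2p|B|}$. So with probability at least $1-n^{-3}$ we have $|B\cap S|\le2p|B|+CsdL$ for all $s$ and all such $B$. We work on this event.

Let $\omega$ be any convex combination of indicators $\Ind[f\ne g]$, and let $\tau\in(0,1]$. Draw $s=\lceil CL/\tau\rceil$ indicators from this combination and take $l=\lceil s\tau/2\rceil$. By Chernoff bounds, with positive probability $\{\omega\ge\tau\}\subseteq B\subseteq\{\omega>\tau/4\}$ inside $A$. Hence
\[
|\{x\in S:\omega(x)\ge\tau\}|\le2p\,|\{x\in A:\omega(x)>\tau/4\}|+CdL^2/\tau.
\]
Let $\delta\ge1/n$. Multiplying by $2\tau$ and summing over $\tau=32\delta\cdot2^j\le1$, we obtain for every $T\subseteq S$
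\begin{equation}\label{profile}
\sum_{x\in T}\omega(x)\le32\delta|T|+Cp\sum_{x\in A}\omega(x)\Ind[\omega(x)>8\delta]+CdL^3.
\end{equation}

Now take $M\ge2$ classifiers that are $u$-separated on $T$. Put $\delta=cu/|T|\ge1/n$, $N=\lceil|T|/p\rceil$ and $H=H(N,\delta N)\le H(N,cu/p)$.

For every $A'\subseteq A$, this family can be partitioned into at most $e^H$ cells of diameter at most $4\delta(|A'|\vee N)$ on $A'$. To see this, take the nearest-neighbour cells of a maximal $2\delta(|A'|\vee N)$-separated subfamily. If $|A'|\le N$, the subfamily has at most $e^H$ elements by definition. Otherwise, a random $N$-element subset of $A'$ keeps a given pair $\delta N$-separated with probability at least $1-e^{-\delta N/4}$. Since $\delta N\ge cu$ and $\ln M\lesssim dL$, some such subset works for all pairs, and the same bound follows.

Given a partition of the family, draw $f$ uniformly from the family and $g$ uniformly from the cell of $f$. Put $\omega(x)=\Pr(f(x)\ne g(x))$. This is half of the expected conditional variance of $f(x)$, so it does not increase when the partition is refined.

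Start from the trivial partition, and repeatedly refine it by the partition for $A'=\{x\in A:\omega(x)>8\delta\}$. After each step, the new $\omega$ sums to at most $4\delta(|A'|\vee N)$ over $A'$. So $|A'|$ is at least halved as long as it exceeds $N$. After $j\lesssim L$ steps we have at most $e^{jH}$ cells, and
\[
\sum_{x\in A}\omega(x)\Ind[\omega(x)>8\delta]\le4\delta N.
\]
By \eqref{profile}, $\sum_{x\in T}\omega(x)\le C\delta|T|+CdL^3<u/2$, for a suitable choice of the constants in the lemma. On the other hand,
\[
\sum_{x\in T}\omega(x)\ge u\Pr(f\ne g)\ge u(1-e^{jH}/M).
\]
Thus $2\le M<2e^{jH}$. This forces $H\ge\ln2$, and so $\ln M\le(j+1)H$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{priors}]
In case (a), let $\Pi_\pm$ be the point mass at $\frac t2(1\pm\beta,1\mp\beta)$, and let $b=\beta t$. Then $e_\pm=0$ and $\KL(Q_-\|Q_+)=t\beta\ln\frac{1+\beta}{1-\beta}\le4\beta^2t$.

In case (d), let $\Pi_\pm$ choose $(t,0)$ with probability $(1\pm\beta)/2$ and $(0,t)$ otherwise, and let $b=\beta t$. If both counts are zero, then $\bar\theta_\pm=\pm b$. The opposite event has probability at most $t$. Hence $\KL(Q_-\|Q_+)\le4\beta^2t$ and $e_\pm\le2t^2$, so $Ne_++4De_-\le10Nt^2\le bD/10$.

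In cases (b) and (c) we may assume that $\beta<h$. Put
\[
\kappa=\frac{1+h}{1-h},\qquad\delta=\frac\beta{2h}\le\frac12,\qquad\pi_0=\frac1{\kappa+1},\qquad\pi_\pm=(1\pm\delta)\pi_0,\qquad\Delta=\Bigl(\kappa-\frac1\kappa\Bigr)t=\frac{4ht}{1-h^2}.
\]
Let $\Pi_\pm$ choose $(\kappa t,t)$ with probability $\pi_\pm$, and $(t/\kappa,t)$ otherwise. These distributions are $t$-admissible. The second count has the same law for both pairs, so only the first count $k$ matters. Its law is $P_1=\mathrm{Poisson}(\kappa t)$ or $P_0=\mathrm{Poisson}(t/\kappa)$. We have
\[
\Hel^2(P_0,P_1)\le\bigl(\sqrt{\kappa t}-\sqrt{t/\kappa}\bigr)^2=h\Delta,\qquad\mathrm{TV}(P_0,P_1)\le\Delta\wedge\sqrt{h\Delta}.
\]
If $\bar\pi$ is the posterior probability of the first pair, then $\bar\theta=\Delta(\bar\pi-\pi_0)$. Since $ht\le\Delta\pi_0\le2ht$, we may take $b=\Delta\pi_0\delta/2\ge\beta t/4$. Bounding the divergence by $\chi^2$, we get
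\[
\KL(Q_-\|Q_+)\le(2\pi_0\delta)^2\sum_k\frac{(P_1(k)-P_0(k))^2}{\frac12\pi_0(P_1(k)+P_0(k))}\le16\pi_0\delta^2h\Delta\le8\beta^2t.
\]
Next,
\[
e_-\le\Delta\E|\bar\pi-\pi_-|\le2\Delta\pi_0\mathrm{TV}(P_0,P_1)=\frac{4b}{\delta}\,\mathrm{TV}(P_0,P_1).
\]
In case (b) we have $\delta\ge C_2\Delta/8$, and in case (c) we have $\delta\gtrsim C_2\sqrt{h\Delta}$. So $4e_-\le b/20$ for large $C_2$.

Finally, let $\Lambda=2k\ln\kappa-\Delta$ be the log-likelihood ratio of $P_1$ to $P_0$, and let $\Lambda_-=(-\Lambda)_+$. Under $\Pi_+$ we have $\bar\pi\ge\pi_+(1-\Lambda_-)$, and therefore
\[
e_+\le\frac{3b}\delta\,\E(\Lambda_--\delta/3)_+.
\]
In case (b), $\Lambda_-\le\Delta\le\delta/3$, so $e_+=0$.

In case (c), the count $k$ stochastically dominates $P_0$. Under $P_0$ we have $\E\Lambda\ge-Ch^2t$. The Poisson lower tail bound gives
\[
\Pr(\Lambda_->Ch^2t+s)\le e^{-cs^2/(h^2t)}\qquad\text{for all }s>0.
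\]
Since $h^2tL\le4\delta^2/C_2^2$ and $\delta\le\frac12$, integrating this tail gives $e_+\lesssim b\,n^{-cC_2^2}$. As $N\le2nD$, we conclude that $Ne_+\le bD/20$ for large $C_2$.
\end{proof}

\end{document}
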